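# A Short Proof of Global Convergence for Inexact Entropic Proximal Iterations in Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic proximal iterations solve an unregularized optimal transport (OT) problem through a sequence of matrix-scaling problems. The main theorem of Wu, Liang and Yang on their solver PINS states that these iterations converge to an optimal plan when the errors are summable. We give a short, self-contained proof. It follows one scalar sequence, the pairing of the logarithm of the iterate with a difference of two plans, and uses no Bregman divergence, descent inequality or auxiliary minimization problem. The optimal plan need not be unique. The same lines also cover infeasible iterates whose marginal errors tend to zero at any rate. As a supplement, we give an elementary proof of the companion theorem on Hessian sparsification, with a necessary correction to its gap parameter.

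## 1 Introduction

Optimal transport compares two probability distributions by the cost of rearranging one into the other [2]. For a cost matrix $C\in\mathbb R^{m\times n}$ and positive probability vectors $a\in\mathbb R^m$, $b\in\mathbb R^n$, the discrete problem is

$$
\min_{X\in\mathcal P}\ \langle C,X\rangle,\qquad 
\mathcal P:=\{X\ge 0:\ Xe_n=a,\ X^\top e_m=b\},\tag{1}
$$

where $e_m,e_n$ are all-ones vectors. An entropy penalty makes the problem accessible to the Sinkhorn algorithm [3], but changes its solution. The PINS solver of Wu, Liang and Yang [1] uses entropy as a proximal term instead. Their main theorem [1, Theorem 4.1] says that the inexact proximal iterates converge to a solution of (1).

There are two established routes to such a theorem, and each passes through an auxiliary object.

(i) *A Lyapunov function.* One shows that the Bregman divergence from an optimal plan almost decreases, and then converts convergence of divergences into convergence of matrices.

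(ii) *A regularization path.* One shows that the iterates minimize penalized problems, and then identifies their limit through a second minimization over the optimal face.

This raises a question:

*Can convergence be read directly from the first-order condition that defines the iteration?*

It can, because the objective is linear and the constraints of each subproblem are affine. Our contributions are the following.

**Proof.** We prove the convergence theorem of [1] from one telescoped identity (Section 4.1). The only other ingredients are compactness and the fact that $\log$ is continuous and strictly increasing, with limit $-\infty$ at $0$.

**Scope.** The proof allows every $\eta>0$, every positive starting point and multiple optimal plans. The error series need only converge, and the marginal constraints need only hold in the limit.

**Sparsification.** Separately, we prove the second theorem of [1] in corrected form (Section 4.2), replacing the two quantitative results that it imports by short direct arguments.

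## 2 Related Works

**Bregman proximal methods.** Route (i) rests on the three-point identity of Chen and Teboulle [4]. Eckstein [5] treated inexact steps, and versions for OT and linear programming appear in [6, 7, 8]. The proof in [1, Appendix B] takes this route. The recent sparse Newton method of Pan et al. [9] obtains convergence from [7], under a summability condition on the divergences between the iterates and their feasible roundings.

**Entropic paths.** Summing the optimality conditions is a known device. Iusem, Svaiter and da Cruz Neto [10] placed the exact proximal iterates for a linear program on a central path. Kemertas et al. [11, Section 4.1] observed for OT that inexact projections preserve the scaling form of the iterates. Recent uses include [12, Lemma 1], [13, Proposition 2.5] and [14, equation (3.10)]. Convergence of the entropic path was studied by Cominetti and San Martín [15], and [2, Proposition 4.1] gives a short variational proof. Combining the summation with that proof gives route (ii), the closest predecessor of our argument.

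**Cluster-point arguments.** Bernton, Ghosal and Nutz [16, Proposition 3.2] cancel dual potentials around cycles to show that cluster points of entropic plans are cyclically monotone. Our cancellation against a difference of plans is a linear form of that idea. Chizat [17, Theorem 2.1] proves optimality of cluster points for annealed Sinkhorn iterates that are feasible only in the limit. Comparing two cluster points through a convergent scalar sequence is Opial's device [18], and Bregman versions appear in [19].

What we add is the observation that one pairing, if allowed to have an infinite limit, proves both optimality and uniqueness of the cluster point. Zero entries are then handled by their signs alone.

## 3 Methodology

### 3.1 The proximal iteration

We recall the method of [1]. Logarithms and exponentials act entrywise. Let

$$
\Omega:=\{X\in\mathbb R^{m\times n}:\ Xe_n=a,\ X^\top e_m=b\},\qquad 
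\phi(X):=\sum_{i,j}X_{ij}(\log X_{ij}-1).
$$

Fix $\eta>0$ and a positive matrix $X^0$. Step $k$ approximately minimizes $\langle C^k,X\rangle+\eta\phi(X)$ over $\mathcal P$, where $C^k:=C-\eta\log X^k$.

**Inexactness model.** The hypothesis of [1, Theorem 4.1] is

$$
\delta^{k+1}\in\partial\mathbb I_\Omega(X^{k+1})+C+\eta\bigl(\nabla\phi(X^{k+1})-\nabla\phi(X^k)\bigr),
\qquad \sum_{k\ge1}\|\delta^k\|_F<\infty,\tag{2}
$$

where $\mathbb I_\Omega$ is the convex indicator function of $\Omega$.

**Inner solver.** The implemented method [1, Algorithm 2] computes dual vectors $f,g$ by Sinkhorn sweeps and Newton steps. It then sets

$$
X^{k+1}_{ij}=\exp\bigl((f_i+g_j-C^k_{ij})/\eta-1\bigr).\tag{3}
$$

### 3.2 A common recursion

Let $\mathcal N$ be the linear space of matrices orthogonal to $P-Q$ for all $P,Q\in\Omega$. It contains every matrix with entries $f_i+g_j$. Since $\Omega$ is affine, $\partial\mathbb I_\Omega(X)$ equals $\mathcal N$ for $X\in\Omega$ and is empty otherwise. Also $\nabla\phi=\log$, defined on positive matrices. Hence the inclusion in (2) says that $X^{k+1}$ is positive, lies in $\Omega$, and satisfies

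$$
\eta\bigl(\log X^{k+1}-\log X^k\bigr)+C-\delta^{k+1}\in\mathcal N.\tag{4}
$$

The update (3) satisfies (4) with $\delta^{k+1}=0$ for any $f,g$, although its marginals may be inexact.

## 4 Theoretical Guarantee

Section 4.1 contains the main theorem and its complete proof. Section 4.2 concerns the inner problem and is independent of it.

### 4.1 Global convergence of the outer loop

**Theorem 4.1.** *Let $\eta>0$, and let $\{X^k\}$ be positive matrices satisfying (4). Suppose that the series $\sum_k\delta^k$ converges, that $X^ke_n\to a$, and that $(X^k)^\top e_m\to b$. Then $\{X^k\}$ converges to an optimal solution of (1). In particular, this holds for every sequence satisfying (2).*

*Proof.* The iterates are positive and their marginals converge to $a$ and $b$. So they are bounded, and their cluster points lie in $\mathcal P$. Fix a cluster point $P$ and any $Q\in\mathcal P$. With $\log0=-\infty$, put

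$$
h(X):=\sum_{(i,j):\,P_{ij}\ne Q_{ij}}(P_{ij}-Q_{ij})\log X_{ij}.
$$

Pairing (4) with $P-Q$ and summing over the first $k$ steps gives

$$
\eta\,h(X^k)=-k\,\langle C,P-Q\rangle+\Bigl[\eta\,h(X^0)+\sum_{t=1}^k\langle\delta^t,P-Q\rangle\Bigr].\tag{5}
$$

The bracket converges, so $h(X^k)$ has a limit $L\in[-\infty,+\infty]$.

*Optimality.* Evaluate $L$ along a subsequence tending to $P$. A term of $h$ with $P_{ij}>0$ has a finite limit. A term with $P_{ij}=0$ has a negative coefficient and tends to $+\infty$. Hence $L=h(P)>-\infty$, and (5) forces $\langle C,P-Q\rangle\le0$. Since $Q$ was arbitrary, $P$ is optimal.

*Uniqueness.* Suppose that $Q$ is also a cluster point. Along a subsequence tending to $Q$, a term with $Q_{ij}=0$ has a positive coefficient and tends to $-\infty$, so likewise $L=h(Q)<+\infty$. Thus $L$ is finite, neither $h(P)$ nor $h(Q)$ has an infinite term, and

$$
0=h(P)-h(Q)=\sum_{(i,j):\,P_{ij}\ne Q_{ij}}(P_{ij}-Q_{ij})(\log P_{ij}-\log Q_{ij}).
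$$

Every term is positive because $\log$ is strictly increasing. The sum is therefore empty, and $P=Q$. A bounded sequence with a single cluster point converges. $\square$

**What the proof removes.** The proof in [1] derives a descent inequality from the three-point identity, nonnegativity of the divergence and a uniform bound on the error term. It applies a lemma on almost decreasing sequences to the costs and to the divergences. It finishes with continuity of the divergence at the boundary and Pinsker's inequality. None of these steps occurs above. The errors need no estimate because they are paired with a fixed matrix.

Route (ii) shares the summation with our proof. It then needs convexity of the entropy to turn stationarity into minimality, a comparison of penalized objective values, continuity of the entropy at the boundary, and uniqueness for a second problem on the optimal face. Here those steps are replaced by evaluating $L$ twice. The comparison in route (ii) also requires the iterate and its competitor to have equal marginals. Identity (5) requires this only of $P$ and $Q$.

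**What the proof adds.** Condition (2) demands exact feasibility, which a finite inner solve generally does not deliver. Theorem 4.1 applies to the computed iterates (3) themselves: *they converge to an optimal plan if and only if their marginal errors tend to zero.* Sufficiency is the case $\delta^k=0$, and necessity is immediate.

### 4.2 Inner sparsification

**Notation.** We write $\tau(A)$ for the proportion of nonzero entries of $A$. The norm $\|A\|_1$ is the sum of the absolute entries, which dominates the induced $1$-norm. For a cost matrix $G$, let $\Delta(G)$ be the least excess cost of a nonoptimal vertex of $\mathcal P$, or $+\infty$ if there is no such vertex.

A Sinkhorn sweep rescales the rows to have sums $a$, and then the columns to have sums $b$. At a matrix $X$ of the form (3), the Hessian of the dual subproblem is [1, Section 3.2]

$$
\mathcal H(X)=-\frac1\eta\begin{bmatrix}\operatorname{diag}(Xe_n)&X\\ X^\top&\operatorname{diag}(X^\top e_m)\end{bmatrix}.
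$$

**Theorem 4.2.** *Fix $k$ and $\eta>0$. There is a constant $l$, depending only on the $k$-th subproblem, with the following property. Let $\widetilde X$ result from $T\ge1$ Sinkhorn sweeps applied to a matrix of the form (3). Let $Z$ be a minimizer of $\langle C^k,\cdot\rangle$ on $\mathcal P$ that is nearest to $\widetilde X$ in $\|\cdot\|_1$. Then some matrix $H$ satisfies*

$$
\tau(H)\le\frac{2mn\,\tau(Z)+m+n}{(m+n)^2},\qquad
\|H-\mathcal H(\widetilde X)\|_1\le\frac1\eta\Bigl(4mn\,e^{-\Delta(C^k)/\eta}+\sqrt{l/T}\Bigr).
$$

*If $m=n$ and $\langle C^k,\cdot\rangle$ has a unique minimizer on $\mathcal P$, then $\tau(H)\le(3n-1)/(2n^2)$.*

*Proof sketch.* As in [1, 20], place $Z$ in the off-diagonal blocks. Pairing the logarithm of the exact subproblem solution with a difference of plans bounds its distance to the optimal face. An averaging argument bounds its distance to $\widetilde X$. Appendix B gives the full proof.

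The statement in [1, Theorem 4.2] has $6mn$ in place of $4mn$, restricts $\eta$, and uses $\Delta(C)$ in place of $\Delta(C^k)$. Suppose that $X^0$ has rank one, for example $X^0=ab^\top$. Then $\log X^0\in\mathcal N$, and summing (4) for the iterates (3) gives $C^k-(k+1)C\in\mathcal N$. So $C^k$ and $C$ have the same minimizers, and $\Delta(C^k)=(k+1)\Delta(C)$. This recovers the bounds of [1] with a better exponent. For arbitrary $X^0$, the version with $\Delta(C)$ can fail (Remark B.1).

## 5 Conclusion

The pairing of $\log X^k$ with a difference of two plans is a linear function of $k$ plus a convergent sequence. Evaluating its limit at one cluster point shows that this point is optimal. Evaluating it at a second shows that the two coincide. This proves the global convergence theorem for PINS under weaker hypotheses than those originally imposed.

## Appendix A: Limitations

Identity (5) depends on the linearity of the objective, whereas route (i) also handles nonlinear convex objectives. Theorem 4.1, like its counterpart in [1], gives no rate. Neither theorem asserts that a fixed number of inner iterations achieves the required accuracy.

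## Appendix B: Proof of Theorem 4.2

Let $Y$ minimize $\langle C^k,X\rangle+\eta\phi(X)$ over $\mathcal P$. We use the standard Lagrange condition that $Y$ has the form (3) for some $f,g$ [2, Proposition 4.3]. In particular, $Y>0$ and $\eta\log Y+C^k\in\mathcal N$.

The first lemma is a version of Weed's bound [21]. We keep his vertex decomposition and replace his entropy estimates by a pairing.

**Lemma B.1.** *Some minimizer $P$ of $\langle C^k,\cdot\rangle$ on $\mathcal P$ satisfies $\|Y-P\|_1\le2mn\,e^{-\Delta(C^k)/\eta}$.*

*Proof.* If $Y$ is a minimizer, take $P=Y$. Otherwise, a decomposition into vertices gives $Y=(1-\lambda)P+\lambda Q$, where $0<\lambda\le1$, $P$ is a minimizer, and $Q$ is a convex combination of nonoptimal vertices. Since $\lambda Q_{ij}\le Y_{ij}\le1$,

$$
\frac{\Delta(C^k)}\eta\le\frac{\langle C^k,Q-P\rangle}\eta=\langle\log Y,P-Q\rangle
\le\sum_{Q_{ij}>0}Q_{ij}\log\frac1{\lambda Q_{ij}}\le\log\frac{mn}\lambda .
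$$

The last step is Jensen's inequality. Hence $\|Y-P\|_1\le2\lambda\le2mn\,e^{-\Delta(C^k)/\eta}$. $\square$

The second lemma is the classical geometric convergence of matrix scaling [23], proved by averaging in the spirit of Sinkhorn [22].

**Lemma B.2.** *With $\theta:=\min_{i,j}Y_{ij}$, we have $\|\widetilde X-Y\|_1\le3\theta^{-2}(1-\theta)^T$.*

*Proof.* Every Sinkhorn iterate has entries $u_iY_{ij}v_j$ with $u,v>0$. The row and column updates are

$$
\frac1{u_i}=\sum_j\frac{Y_{ij}}{a_i}\,v_j,\qquad \frac1{v_j}=\sum_i\frac{Y_{ij}}{b_j}\,u_i .
$$

Both right-hand sides are averages with all weights at least $\theta$. For a positive vector $w$, put $r(w):=\max w/\min w-1$, which is unchanged by taking reciprocals.

Any such average of the entries of $w$ lies in $[\theta\max w,\ \max w]$. So $r(u)\le(1-\theta)/\theta$ after the first update. The average also lies in $[\min w,\ \max w-\theta(\max w-\min w)]$. So each update outputs a vector whose $r$ is at most $1-\theta$ times that of its input. After $T$ sweeps, therefore, $r(u),r(v)\le s:=(1-\theta)^T/\theta$.

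Any two of the products $u_iv_j$ now have ratio at most $(1+s)^2$. Their average with weights $Y_{ij}$ is the total mass of $\widetilde X$, which is $1$. Thus $|u_iv_j-1|\le(1+s)^2-1\le3s/\theta$. Multiplying by $Y_{ij}$ and summing proves the claim. $\square$

*Proof of Theorem 4.2.* Form $H$ from $\mathcal H(\widetilde X)$ by replacing $\widetilde X$ with $Z$ in the two off-diagonal blocks. It has $2mn\,\tau(Z)+m+n$ nonzero entries. By the choice of $Z$ and the two lemmas,

$$
\eta\,\|H-\mathcal H(\widetilde X)\|_1=2\|\widetilde X-Z\|_1\le2\|\widetilde X-P\|_1
\le4mn\,e^{-\Delta(C^k)/\eta}+6\theta^{-2}(1-\theta)^T .
$$

The error bound follows with $l:=36\,\theta^{-4}\sup_{T\ge1}T(1-\theta)^{2T}<\infty$.

A unique minimizer is a vertex. The marginal constraints have rank $m+n-1$, so a vertex has at most $m+n-1$ nonzero entries. For $m=n$ this gives

$$
\tau(H)\le\frac{2(2n-1)+2n}{4n^2}=\frac{3n-1}{2n^2}.\qquad\square
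$$

**Remark B.1.** For general $X^0$, one cannot replace $\Delta(C^k)$ by $\Delta(C)$. Take

$$
a=b=\bigl(\tfrac12,\tfrac12\bigr)^\top,\qquad C=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \eta=\tfrac1{10},\qquad X^0=\exp(9C).
$$

Then $\Delta(C)=1$, and the restriction $\eta\le\Delta(C)/(1+\log(mn))$ of [1] holds. However, $C^0=\eta C$, so the smallest entry of $Y$ is $1/(2+2e)>0.13$. For large $T$, the matrix $\mathcal H(\widetilde X)$ therefore has twelve entries of magnitude above $0.13/\eta$. The sparsity bound allows $H$ only eight nonzero entries, so the error exceeds $0.13/\eta$ in both the entrywise and the induced $1$-norm. The bound stated in [1] tends to $24e^{-10}/\eta<0.002/\eta$ as $T\to\infty$.
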